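# Exact Product Rules of Subdifferential Calculus for Nonconvex Outer Functions with Applications to Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romano's product rule $\partial(m\circ k)(x)=\partial m[k(x)]\,\partial k(x)$ is extended to arbitrary monotone functions $m$ of $n$ variables. The components of $k$ are continuous convex, or regular locally Lipschitz, functionals on a Banach space. For Dini or Fréchet subgradients, the rule holds for every such $m$ if and only if the subdifferentials of the components satisfy a linear independence condition. For $n=1$ the condition reads $0\notin\operatorname{aff}\partial k(x)$. The same condition is sufficient for equality with limiting and Clarke subgradients, although $m$ need not be regular and $k$ need not be smooth. For $n=1$ it also gives the Clarke rule for nonmonotone $m$, up to a closed convex hull. For a finite convex function on $\mathbb R^d$ the condition holds throughout almost every level set if $d\le3$, but not in general if $d\ge4$.

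**Key Words.** Subdifferentials, Chain rules, Nonsmooth analysis, Optimization.

**AMS Classification.** Primary 49J52, Secondary 90C46.

## Introduction

Romano [14] computed the subdifferential of $m\circ k$ for a monotone convex function $m$ and a convex functional $k$, at points where $k$ is continuous and not minimal. He was motivated by gauge-like functionals and by the flow rules of plasticity. The convex theory is now very complete. It covers vector-valued and discontinuous inner mappings [1], [3], [21], and there are limiting formulas for normals to level sets without a Slater condition [5]. Vielma [16] has recently studied conjugates of compositions without cone convexity of the inner mapping.

For nonconvex $m$ the general chain rules of Clarke [2], Rockafellar and Wets [13], and Mordukhovich [10] are inclusions. Their equality cases require either a regular outer function or a strictly differentiable inner mapping. Exact formulas free of both assumptions are known for special mappings with a symmetry, notably eigenvalues [8]. These results do not cover even an irregular function of a general nonsmooth norm.

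This paper removes the assumptions on $m$ in two steps. The first is an exact formula for the Dini subdifferential of $m\circ k$, valid for every monotone $m$ under a Slater condition. It shows that Romano's theorem remains true when convexity of $m$ is deleted from its hypotheses.

The second step is the main one. Among mappings with finitely many regular Lipschitz components on a Banach space, we characterize those for which the Dini or Fréchet rule holds with every monotone $m$. We then prove that the limiting and Clarke rules are also exact for these mappings. The difficulty is that such subgradients of $m$ may arise only along a particular sequence of arguments. The behavior of $k$ at $x$ must therefore be reproduced on exactly the corresponding level sets.

For one convex inner functional and a Lipschitz $m$, we also find the exact first-order criterion for the Clarke rule at nonminimal points. Continuity of $k$ at $x$ is assumed throughout, so the convex results for discontinuous $k$ are not superseded.

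## 1. Subdifferentials and Multipliers

Let $X$ be a real Hausdorff locally convex space. Its dual $X'$ carries the weak* topology. For $g:X\to\mathbb R\cup\{+\infty\}$ finite at $x$, the **Dini subdifferential** $\partial_Dg(x)$ consists of the $v\in X'$ such that

$$\langle v,h\rangle\le \underline dg(x;h):=\liminf_{s\downarrow0,\ h'\to h}\frac{g(x+sh')-g(x)}s,\qquad\forall h\in X.$$

Three further notions are used when $X$ is a Banach space. We write $v\in\partial_F^\varepsilon g(x)$ if

$$g(z)-g(x)\ge\langle v,z-x\rangle-(\varepsilon+o(1))\|z-x\|\qquad\text{as }z\to x.$$

The **Fréchet subdifferential** is $\partial_F=\partial_F^0$. It is contained in $\partial_D$ and equals it in finite dimensions.

The **limiting subdifferential** $\partial_Lg(x)$ consists of the weak* limits of sequences $v_j\in\partial_F^{\varepsilon_j}g(x_j)$ with $x_j\to x$, $g(x_j)\to g(x)$ and $\varepsilon_j\to0$. For lower semicontinuous functions on Asplund spaces one may take $\varepsilon_j=0$ [10].

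Let $T_g$ be the Clarke tangent cone to $\operatorname{epi}g$ at $(x,g(x))$. Thus $(h,\beta)\in T_g$ if, for all $(x_j,\alpha_j)\to(x,g(x))$ in $\operatorname{epi}g$ and $s_j\downarrow0$, there are $(h_j,\beta_j)\to(h,\beta)$ with $g(x_j+s_jh_j)\le\alpha_j+s_j\beta_j$. It suffices to find them along a subsequence. This closed convex cone is the epigraph of a function $g^\uparrow(x;\cdot)$, whose continuous linear minorants form the **Clarke subdifferential** $\partial_Cg(x)$.

Either $g^\uparrow(x;0)=-\infty$ and $\partial_Cg(x)$ is empty, or $g^\uparrow(x;\cdot)$ is the support functional of the nonempty set $\partial_Cg(x)$. For $g$ Lipschitz near $x$,

$$g^\uparrow(x;h)=\limsup_{z\to x,\ s\downarrow0}\frac{g(z+sh)-g(z)}s .$$

For convex $g$ all four notions give the usual subdifferential $\partial g(x)$ [2], [10].

We give $\mathbb R^n$ the Euclidean norm and the componentwise order, with $<$ meaning strict inequality in every component. Monotone means nondecreasing. The four subdifferentials of a monotone function lie in $\mathbb R^n_+$, as is seen by testing the directions $-e_i$.

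Throughout, $k=(k_1,\dots,k_n)$ is finite near $x$, $\bar y=k(x)$, the function $m:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is finite at $\bar y$, and $f=m\circ k$. Two assumptions on $k$ will be used.

**(H₀)** The limits $p_i(h)=\lim_{s\downarrow0,\,h'\to h}[k_i(x+sh')-k_i(x)]/s$ exist and are continuous and sublinear in $h$.

**(H)** $X$ is a Banach space, $k$ is Lipschitz near $x$ with constant $\kappa$, and each $k_i$ is regular in the sense that $\partial_Fk_i(x)=\partial_Ck_i(x)$.

The first is the regular local convexity of [6]. Convex functionals continuous at $x$ satisfy (H₀), and on a Banach space they satisfy (H). Moreover (H) implies (H₀) with $p_i=k_i^\uparrow(x;\cdot)$.

Under (H₀), $p_i$ is the support functional of the compact convex set $A_i=\partial_Dk_i(x)$. Put $p=(p_1,\dots,p_n)$ and

$$\lambda A=\sum_i\lambda_iA_i,\qquad MA=\bigcup_{\lambda\in M}\lambda A,\qquad Q(h)=\prod_i[-p_i(-h),p_i(h)].$$

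For any $\lambda\in\mathbb R^n$, the support functional of $\lambda A$ is $h\mapsto\max_{w\in Q(h)}\lambda\cdot w$. Under (H),

$$\operatorname{dist}\Big(\frac{k(z+sh)-k(z)}s,\ Q(h)\Big)\to0\qquad\text{as }z\to x,\ s\downarrow0.\tag{1}$$

The **multipliers** of $v\in X'$ form the closed convex set

$$\Lambda(v)=\{\lambda\ge0: v\in\lambda A\}=\{\lambda\ge0: v\le\lambda\cdot p\}.$$

The Slater condition and the independence condition are the following.

**(S)** There is $h_0\in X$ with $p(h_0)<0$.

**(LI)** No $v\in X'$ has more than one multiplier.

Under (S) there is $c>0$ such that $c|\lambda|\le-\langle v,h_0\rangle$ whenever $\lambda\in\Lambda(v)$. Hence $\Lambda(v)$ is compact. Also, $MA$ is closed and convex for every closed convex $M\subseteq\mathbb R^n_+$, because the multipliers of a convergent net are eventually bounded.

Condition (LI) holds exactly when there is a linear map

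$$\ell:\operatorname{span}\bigcup_iA_i\to\mathbb R^n\qquad\text{with }\ell=e_i\text{ on }A_i .\tag{2}$$

Indeed, a unique multiplier depends additively and homogeneously on $v\in\mathbb R^n_+A$, and so extends linearly. Conversely, (2) gives $\Lambda(v)\subseteq\{\ell(v)\}$.

For smooth $k_i$, (LI) is linear independence of the gradients (compare [17]). For $n=1$ we write $A=A_1$, and (LI) means $0\notin\operatorname{aff}A$, with no closure taken. In finite dimensions it says that $p$ is surjective on the subspace where it is linear. That subspace is familiar from the $\mathcal U$-Lagrangian [7] and from partial smoothness [9].

## 2. Known Product Rules

The result to be improved is the following.

**Theorem 2.1** (Romano [14, Theorem 3.7]). *Let $n=1$. Let $k$ be proper, convex and continuous at $x$, and suppose that $x$ does not minimize $k$. If $m$ is monotone, convex and subdifferentiable at $\bar y$, then $\partial f(x)=\partial m(\bar y)\,\partial k(x)$.*

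Its standard nonconvex counterpart is an estimate.

**Theorem 2.2** (Clarke [2, Theorem 2.3.9]). *If $X$ is a Banach space and $k$ and $m$ are Lipschitz near $x$ and $\bar y$, then*

$$\partial_Cf(x)\subseteq\overline{\operatorname{co}}\bigcup_{\lambda\in\partial_Cm(\bar y)}\sum_i\lambda_i\partial_Ck_i(x).$$

Equality is known when $m$ is monotone and both $m$ and the $k_i$ are regular. It is also known when $k$ has a surjective strict derivative [2, Theorem 2.3.10]. The limiting calculus offers the same two alternatives; see [13, 10.7 and 10.49] and [10, 1.112 and 3.41]. Estimates for monotone extended real-valued outer functions go back to Ward and Borwein [18].

## 3. New Results

We first treat the Dini subdifferential in a locally convex space. The main theorem follows. The last two subsections deal with a single convex inner functional and with optimization problems.

### 3.1. *An Exact Formula for Monotone Outer Functions*

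**Theorem 3.1** (Exact Formula). *Assume* (H₀) *and* (S)*, and let $m$ be monotone. Then $v\in\partial_Df(x)$ if and only if $\Lambda(v)\ne\varnothing$ and*

$$\min_{\lambda\in\Lambda(v)}\lambda\cdot w\le\underline dm(\bar y;w),\qquad\forall w\in\mathbb R^n.\tag{3}$$

*Proof.* By (H₀), $\underline df(x;h)\ge\underline dm(\bar y;p(h))$. Since $\langle v,h\rangle\le\lambda\cdot p(h)$ for every $\lambda\in\Lambda(v)$, the condition is sufficient.

Conversely, let $v\in\partial_Df(x)$ and $p(h)<w$. For small $s>0$ and $w'$ near $w$ we have $k(x+sh)\le\bar y+sw'$. Monotonicity gives

$$\langle v,h\rangle\le\underline df(x;h)\le\underline dm(\bar y;w).$$

Replacing $h$ by $h+\varepsilon h_0$ extends the outer inequality to all $h$ with $p(h)\le w$. A large multiple of $h_0$ satisfies this constraint strictly. Lagrange duality therefore yields

$$\underline dm(\bar y;w)\ge\sup_{p(h)\le w}\langle v,h\rangle=\inf_{\lambda\ge0}\sup_h\{\langle v,h\rangle+\lambda\cdot(w-p(h))\}=\inf_{\lambda\in\Lambda(v)}\lambda\cdot w .$$

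As $\underline dm(\bar y;0)\le0$, the compact set $\Lambda(v)$ is nonempty. □

**Corollary 3.2.** *Let $n=1$ and assume* (H₀) *and* (S)*. If $m$ is monotone and $\partial_Dm(\bar y)\neq\varnothing$, then $\partial_Df(x)=\partial_Dm(\bar y)A$.*

*Proof.* Here $\partial_Dm(\bar y)$ is the nonempty interval with endpoints $a=-\underline dm(\bar y;-1)$ and $b=\underline dm(\bar y;1)\le+\infty$. For $\Lambda(v)=[\lambda_1,\lambda_2]$, condition (3) reads $\lambda_1\le b$ and $\lambda_2\ge a$. This says that the two intervals meet. □

For a convex $k$, (S) means that $x$ is not a minimum point. The corollary thus contains Theorem 2.1. It has no direct extension to $n=2$: for $k(z)=(z,z)$ and $m(y)=\max\{0,\min\{y_1,y_2\}\}$ we have $\partial_Dm(0)=\{0\}$ but $\partial_Df(0)=[0,1]$.

### 3.2. *The General Product Rule*

Three lemmas prepare the main theorem. The first is a standard separation argument.

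**Lemma 3.3.** *Assume* (H₀)*. Let $\varphi$ be a linear form on $\operatorname{span}\bigcup_iA_i$ which is continuous on each $A_i$. For every $\eta>0$ there is $u\in X$ with $|\langle v,u\rangle-\varphi(v)|<\eta$ on $\bigcup_iA_i$.*

*Proof.* Let $B$ be the convex hull of the points $\pm(v,\varphi(v))$, $v\in\bigcup_iA_i$. It is compact and lies in the graph of $\varphi$, so it misses $(0,\eta)$. There are therefore $u\in X$ and $c\in\mathbb R$ with $cr-\langle v,u\rangle<c\eta$ for all $(v,r)\in B$. Since $0\in B$, we have $c>0$. Divide by $c$ and use the symmetry of $B$. □

Taking $\varphi=-\sum_i\ell_i$, with $\ell$ as in (2), shows that (LI) implies (S).

**Lemma 3.4.** *Assume* (H) *and* (LI)*, and let $0<\eta\le\frac12$. There is a linear map $U:\mathbb R^n\to X$, with dual $U'$, such that:*

(a) $|U'v-\lambda|\le\eta|\lambda|$ *for all $\lambda\in\mathbb R^n$ and $v\in\lambda A$;*

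(b) $|k(z+Ut)-k(z)-t|\le\eta|t|$ *for all $(z,t)$ near $(x,0)$;*

(c) *for all $(z,y)$ near $(x,\bar y)$ there is $t=t(z,y)$ with*

$$k(z+Ut)=y,\qquad|t|\le2|y-k(z)|,\qquad|t-(y-k(z))|\le2\eta|y-k(z)|.$$

*Proof.* Lemma 3.3, applied to the components of $\ell$, gives $u_1,\dots,u_n$ with $|\langle v,u_j\rangle-\delta_{ij}|<\eta/n$ on $A_i$. Set $Ut=\sum_jt_ju_j$. An $n\times n$ matrix with entries bounded by $\eta/n$ has norm at most $\eta$, which proves (a).

Since $k_i^\uparrow(x;\pm u_j)<\pm\delta_{ij}+\eta/n$, we have

$$|k_i(z+su_j)-k_i(z)-s\delta_{ij}|\le\eta|s|/n$$

for $(z,s)$ near $(x,0)$. Changing one coordinate of $t$ at a time gives (b).

By (b), the map $t\mapsto t+y-k(z+Ut)$ is an $\eta$-contraction of the ball $|t|\le2|y-k(z)|$ into itself. Its fixed point satisfies (c), the last estimate following from (b). □

The next lemma produces a prescribed difference quotient on a prescribed level set and at a prescribed scale.

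**Lemma 3.5.** *Assume* (H) *and* (LI)*, and let $h\in X$ and $w=p(h)$. For all sequences $y_j\to\bar y$ and $s_j\downarrow0$ there are $x_j\to x$ such that $k(x_j)=y_j$ for large $j$ and*

$$\frac{k(x_j+s_jh)-y_j}{s_j}\to w.$$

*If the sum of the subspaces $\operatorname{span}A_i$ is direct, the same holds for every vertex $w$ of $Q(h)$.*

*Proof.* Choose an index set $J$ so that $w_i=-p_i(-h)$ for $i\in J$ and $w_i=p_i(h)$ otherwise, with $J=\varnothing$ in the first case. Fix $\eta$ and $U$ as in Lemma 3.4. Below, the constants in $O(\cdot)$ depend only on $n$, $\kappa$ and $\|h\|$, and $o(1)$ refers to $j\to\infty$ with $\eta$ fixed.

If $J=\varnothing$, put $u=0$. Otherwise obtain $u$ from Lemma 3.3, applied to the form which equals $-\langle\cdot,h\rangle$ on $\operatorname{span}A_i$ for $i\in J$ and vanishes on the other summands. In both cases

$$p(u)=O(1),\qquad p(u+h)=O(1),\qquad p(u+h)-p(u)=w+O(\eta).$$

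Choose positive integers $N_j$ such that $\tau_j=N_js_j\to0$ and $|y_j-\bar y|/\tau_j\to0$. Omitting the index $j$, define for $l=0,\dots,N$

$$c_l=x+\tau u+lsh,\qquad t_l=t(c_l,y),\qquad z_l=c_l+Ut_l,\qquad q_l=\frac{k(z_l+sh)-y}s.$$

Then $k(z_l)=y$, the points $z_l$ tend to $x$ uniformly in $l$, and $|q_l|\le\kappa\|h\|$.

Since $z_{l+1}=z_l+sh+U(t_{l+1}-t_l)$, Lemma 3.4(b) gives $|sq_l+t_{l+1}-t_l|\le\eta|t_{l+1}-t_l|$. Hence $|t_{l+1}-t_l|\le2s|q_l|$ and

$$|sq_l+t_{l+1}-t_l|\le2\eta s\kappa\|h\|.$$

By Lemma 3.4(c),

$$t_0/\tau=-p(u)+O(\eta)+o(1),\qquad t_N/\tau=-p(u+h)+O(\eta)+o(1).$$

Summing over $l$, we obtain

$$\frac1N\sum_{l<N}q_l=\frac{t_0-t_N}\tau+O(\eta)=w+O(\eta)+o(1).$$

Because $w$ is a vertex, the function $q\mapsto\|q-w\|_1$ agrees on $Q(h)$ with an affine function whose linear coefficients are $\pm1$. By (1), all the $q_l$ are uniformly within $o(1)$ of $Q(h)$. The mean of $\|q_l-w\|_1$ is therefore $O(\eta)+o(1)$, and some $l$ obeys the same bound. Take $x_j=z_l$ for this $l$. A diagonal choice with $\eta\to0$ completes the proof. □

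**Theorem 3.6** (The General Product Rule). *Under* (H) *the following are equivalent:*

(i) *condition* (LI) *holds;*

(ii) $\partial_Df(x)=\partial_Dm(\bar y)A$ *for every monotone $m$;*

(iii) $\partial_Ff(x)=\partial_Fm(\bar y)A$ *for every monotone $m$.*

*When they hold, every monotone $m$ also satisfies*

$$\partial_Lf(x)=\partial_Lm(\bar y)A,\qquad\partial_Cf(x)=\partial_Cm(\bar y)A.\tag{4}$$

*If in addition the sum of the subspaces $\operatorname{span}A_i$ is direct, as it always is for $n=1$, then every $m$, monotone or not, satisfies*

$$\partial_Cf(x)=\overline{\operatorname{co}}\,[\partial_Cm(\bar y)A].\tag{5}$$

*Proof.* There are four steps.

*Step 1: the equivalence.* Under (LI), condition (S) holds, and (3) says that the unique multiplier of $v$ belongs to $\partial_Dm(\bar y)$. This gives (ii).

If $\lambda\ge0$ and $v\in\lambda A$, then $v\in\partial_F(\lambda\cdot k)(x)$ by (H). Since $k$ is Lipschitz, it follows that

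$$\partial_Fm(\bar y)A\subseteq\partial_Ff(x)\subseteq\partial_Df(x).$$

As $\partial_Fm=\partial_Dm$, (ii) implies (iii).

Suppose that $v$ has distinct multipliers $\lambda$ and $\mu$, and take $m(y)=\min\{\lambda\cdot(y-\bar y),\mu\cdot(y-\bar y)\}$. Then $v\in\partial_Ff(x)$ while $\partial_Fm(\bar y)=\varnothing$. So (iii) implies (i).

*Step 2: the inclusion $\partial_Lm(\bar y)A\subseteq\partial_Lf(x)$.* Let $\lambda_j\in\partial_F^{\varepsilon_j}m(y_j)$ be a sequence defining $\lambda\in\partial_Lm(\bar y)$, and let $v\in\lambda A$. Fix $\eta$ and $U$, and choose $\gamma>0$ with $\gamma(1+2\kappa\|U\|)\le\eta$. Since $\lambda\ge0$, on a small closed ball $B$ centered at $x$ we have

$$g(z):=\lambda\cdot(k(z)-\bar y)-\langle v,z-x\rangle\ge-\tfrac\gamma2\|z-x\|.$$

For large $j$ the closed set $E_j=\{z\in B:k(z)=y_j\}$ contains $z_j=x+Ut(x,y_j)$, and $z_j\to x$. On $E_j$ the function $g$ is continuous and bounded below. Ekeland's principle [4] gives $x_j\in E_j$ with

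$$g(x_j)+\gamma\|x_j-z_j\|\le g(z_j),\qquad g(z)\ge g(x_j)-\gamma\|z-x_j\|\quad\forall z\in E_j.$$

The first inequality implies $\frac\gamma2\|x_j-x\|\le g(z_j)+\gamma\|z_j-x\|\to0$. The second says that $\langle v,z-x_j\rangle\le\gamma\|z-x_j\|$ on $E_j$.

Now fix a large $j$ and let $z\in X$ be near $x_j$. Put $\Delta=k(z)-y_j$ and $t=t(z,y_j)$. Then $|\Delta|\le\kappa\|z-x_j\|$ and $z+Ut\in E_j$, so that

$$\langle v,z-x_j\rangle+U'v\cdot t\le\eta\|z-x_j\|.$$

Parts (a) and (c) of Lemma 3.4 give $|U'v\cdot t+\lambda\cdot\Delta|\le4\eta|\lambda||\Delta|$. Furthermore

$$f(z)-f(x_j)\ge\lambda_j\cdot\Delta-(\varepsilon_j+o(1))|\Delta|\qquad\text{as }z\to x_j.$$

Together these estimates show that $v\in\partial_F^{\rho_j}f(x_j)$, where

$$\rho_j=\eta(1+4\kappa|\lambda|)+\kappa(\varepsilon_j+|\lambda_j-\lambda|).$$

Since $f(x_j)=m(y_j)\to f(x)$, a diagonal choice with $\eta\to0$ gives $v\in\partial_Lf(x)$.

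*Step 3: the reverse inclusion.* Let $v_j\in\partial_F^{\varepsilon_j}f(x_j)$ be a sequence defining $v\in\partial_Lf(x)$, and put $y_j=k(x_j)$. Fix $\eta$ and $U$. Then $\mu_j=U'v_j$ converges to $\mu=U'v$.

Testing the subgradient inequality at $x_j+Ut(x_j,y)$, with $y\to y_j$, gives for large $j$

$$\mu_j\in\partial_F^{\rho_j}m(y_j),\qquad\rho_j=2\eta|\mu_j|+2\varepsilon_j\|U\|.\tag{6}$$

Next test it at $x_j+sh+Ut(x_j+sh,y_j)$, where $f$ takes the value $f(x_j)$. For a sufficiently small $s=s_j\in(0,1/j)$ we get

$$\langle v_j,h\rangle\le\mu_j\cdot\frac{k(x_j+s_jh)-y_j}{s_j}+2\eta\kappa|\mu_j|\|h\|+\Big(\varepsilon_j+\frac1j\Big)(1+2\kappa\|U\|)\|h\|.$$

By (1), it follows that

$$\langle v,h\rangle\le\max_{v'\in\mu A}\langle v',h\rangle+2\eta\kappa|\mu|\|h\|,\qquad\forall h\in X.\tag{7}$$

Let $U_0$ be a fixed map given by Lemma 3.4 for $\eta=\frac12$, and take $h=-U_0\mu$. By part (a), the maximum in (7) is at most $-\frac12|\mu|^2$. Thus

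$$\big(\tfrac12-2\eta\kappa\|U_0\|\big)|\mu|\le\|v\|\|U_0\|.$$

So $\mu$ stays bounded as $\eta\to0$, and it converges to some $\lambda$ along a sequence of values of $\eta$. A diagonal choice in (6) gives $\lambda\in\partial_Lm(\bar y)$, and (7) gives $v\in\lambda A$.

*Step 4: the Clarke rules.* Assume that $m$ is monotone or that the sum is direct. We claim that

$$(h,\beta)\in T_f\iff Q(h)\times\{\beta\}\subseteq T_m.\tag{8}$$

Suppose that the right side holds. Let $(x_j,\alpha_j)\to(x,f(x))$ in $\operatorname{epi}f$ and $s_j\downarrow0$. By (1), along a subsequence $[k(x_j+s_jh)-k(x_j)]/s_j\to w\in Q(h)$. Choose $(w_j,\beta_j)\to(w,\beta)$ with $m(k(x_j)+s_jw_j)\le\alpha_j+s_j\beta_j$. By Lemma 3.4(c),

$$t_j=t(x_j+s_jh,\ k(x_j)+s_jw_j)=o(s_j).$$

Then $h_j=h+Ut_j/s_j\to h$ and $f(x_j+s_jh_j)\le\alpha_j+s_j\beta_j$, so $(h,\beta)\in T_f$.

Conversely, let $(h,\beta)\in T_f$, and let $w$ be a vertex covered by Lemma 3.5. Given $(y_j,\alpha_j)\to(\bar y,m(\bar y))$ in $\operatorname{epi}m$ and $s_j\downarrow0$, take $x_j$ from that lemma. Then $(x_j,\alpha_j)\in\operatorname{epi}f$, so there are $(h_j,\beta_j)\to(h,\beta)$ with $f(x_j+s_jh_j)\le\alpha_j+s_j\beta_j$. Since $k$ is Lipschitz, $[k(x_j+s_jh_j)-y_j]/s_j\to w$. Hence $(w,\beta)\in T_m$.

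If the sum is direct, this applies to all vertices, and the convexity of $T_m$ proves (8). If $m$ is monotone, the vertex $p(h)$ suffices, because the convex cone $T_m$ contains every $(-e_i,0)$.

By (8), $f^\uparrow(x;h)=\sup_{w\in Q(h)}m^\uparrow(\bar y;w)$. Taking $h=0$ shows that the two Clarke subdifferentials are empty together. Otherwise $f^\uparrow(x;\cdot)$ is the support functional of $\partial_Cm(\bar y)A$, which gives (5). For monotone $m$ this product is already closed and convex by (S). □

**Examples.** Condition (LI) cannot be replaced by (S) in any of the four rules. For $k(z)=\max\{z,2z\}$ and $m(y)=\min\{y,y/2\}$ we have $f(z)=z$. At the origin, however, the Dini and Fréchet products are empty, and the limiting and Clarke products equal $[\frac12,2]$.

For $n=1$ and $X=\mathbb R^d$, no weaker condition on a set $A\not\ni0$ guarantees the limiting rule. Suppose that $0\in\operatorname{aff}A$, and take $x=0$, $k=p$ and $m(y)=\min\{y,0\}$. Where $p\ge0$ the function $f$ is maximal, so its only possible Fréchet subgradient is zero. Where $p<0$ its subgradients form a proper exposed face of $A$. Thus $\partial_Lf(0)$ misses the relative interior of $A$, whereas $\partial_Lm(0)A=\{0\}\cup A$.

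Finally, (LI) alone does not imply (5) for nonmonotone $m$. Take $k_i(z)=z_i+|z_3|$, $i=1,2$, on $\mathbb R^3$ and $m(y)=y_1-y_2$. Then $f$ is linear, but at the origin $A_1-A_2$ is a nondegenerate segment.

### 3.3. *A Single Convex Inner Functional*

We return to Romano's inner functionals. Let $X$ be a Banach space, let $n=1$, and let $k$ be convex and continuous at $x$, with $0\notin A=\partial k(x)$. For $m$ Lipschitz near $\bar y$ define

$$I^\pm=\{\lim m'(y_j):\ y_j\to\bar y,\ \pm(y_j-\bar y)>0\},$$

$$A^\pm=\{v\in A:\ \langle v,u\rangle=p(u)\text{ for some }u\text{ with }\pm p(u)>0\}.$$

Here the $y_j$ are points of differentiability, and $\partial_Cm(\bar y)=\operatorname{co}(I^+\cup I^-)$ by [2, Theorem 2.5.1].

**Theorem 3.7** (The Clarke Rule without Independence). *In this setting,*

$$G:=\overline{\operatorname{co}}\,(I^+A^+\cup I^-A^-)\subseteq\partial_Cf(x),$$

*with equality when $k(z)=\bar y+p(z-x)$. Consequently, for given $m$, $\bar y$ and $A$, formula* (5) *holds for all such $k$ if and only if $G=\overline{\operatorname{co}}\,[\partial_Cm(\bar y)A]$.*

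*Proof.* Fix a sign. Let $\lambda=\lim m'(y_j)\in I^\pm$, let $v\in A^\pm$ with associated vector $u$, and let $h\in X$. For small $\varepsilon>0$ the vector $e=u+\varepsilon\lambda h$ still satisfies $\pm p(e)>0$. By continuity there are $\tau_j\to0^+$ such that $x_j=x+\tau_je$ satisfies $k(x_j)=y_j$ for large $j$.

Choose $v_j\in\partial k(x_j)$ maximizing $\langle\cdot,h\rangle$. This bounded sequence has a cluster point $v'\in A$. Convexity gives $\langle v_j,e\rangle\ge p(e)$, so $\langle v',e\rangle\ge\langle v,e\rangle$. As $\langle v',u\rangle\le\langle v,u\rangle$, we obtain $\lambda\langle v',h\rangle\ge\lambda\langle v,h\rangle$. The directional derivative of $f$ at $x_j$ along $h$ is $m'(y_j)\langle v_j,h\rangle$. Hence $f^\uparrow(x;h)\ge\lambda\langle v,h\rangle$, which proves the inclusion.

For the equality, normalize $x=0$, $\bar y=0$ and $k=p$, and let $\sigma$ be the support functional of $G$. Fix $h$ and $\varepsilon>0$. If $\pm p(z)>0$, then $\partial p(z)\subseteq A^\pm$. If also $z$ is small, $\partial_Cm(p(z))$ lies in any prescribed neighborhood of $\operatorname{co}I^\pm$. Theorem 2.2 then gives $f^\uparrow(z;h)\le\sigma(h)+\varepsilon$ for small $z$ with $p(z)\neq0$.

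If the convex function $s\mapsto p(z+sh)$ has at most two zeros, integration yields

$$f(z+sh)-f(z)\le s(\sigma(h)+\varepsilon)$$

for small $z$ and $s>0$. Otherwise replace $z$ by $z+\theta h_0$ with $\theta>0$. The function then takes a negative value and so has at most two zeros. Letting $\theta\downarrow0$ gives the same inequality. Thus $f^\uparrow(0;h)\le\sigma(h)$.

The last assertion now follows from Theorem 2.2. □

For example, let $k(z)=z_3+\max\{|z_1|,|z_2|+z_3\}$ and $x=0$. Then $A$ is a tetrahedron, so (LI) fails. Its four vertices all belong to $A^+\cap A^-$, so (5) holds for every Lipschitz $m$. For such $m$, therefore, (LI) is not necessary for the Clarke rule alone.

We next ask how often (LI) fails. Two known results are needed.

- For a difference of two finite convex functions on $\mathbb R^2$, the values at points where the derivative exists and vanishes form a Lebesgue null set. This theorem of Landis is proved in full by Pavlica and Zajíček [11].
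- There is a $C^2$ function on $\mathbb R^3$ whose critical values contain a nondegenerate interval (Whitney [19]).

The argument below adapts Zajíček's description of singular sets by differences of convex functions [20]. Its geometric content is close to the study of segments on convex surfaces in [12]. What is claimed as new is its consequence for product rules.

**Theorem 3.8** (Almost Every Level). *Let $k:\mathbb R^d\to\mathbb R$ be convex, with $d\le3$. There is a null set $Z\subset\mathbb R$, depending only on $k$, such that* (LI) *and all the rules of Theorem* 3.6 *hold at every $x$ with $k(x)\notin Z$. For each $d\ge4$ there is a finite convex $k$ for which* (LI) *fails somewhere on every level of a nondegenerate interval.*

*Proof.* Suppose that $0\in\operatorname{aff}A$, and let $r=\dim A$. If $r=0$, then $k(x)=\min k$.

Let $r\ge1$. After a permutation of coordinates, write $z=(u,w)\in\mathbb R^{d-r}\times\mathbb R^r$ so that $\operatorname{aff}A=\{(Pq,q):q\in\mathbb R^r\}$ with $P$ linear. Write $x=(\bar u,\bar w)$. Choose an integer $R>|\bar w|$ and affinely independent rational points $q_0,\dots,q_r$ with $(Pq_i,q_i)\in A$. The functions

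$$g_i(u)=\min_{|w|\le R}\{k(u,w)-q_i\cdot w\}$$

are finite and convex, and $g_i(\bar u)=k(x)-q_i\cdot\bar w$. If $\xi\in\partial g_i(\bar u)$, then $(\xi,q_i)$ satisfies the subgradient inequality for $k$ near $x$, so it belongs to $A$. Hence $\xi=Pq_i$, and $g_i$ is differentiable at $\bar u$.

Let the numbers $c_i$ be determined by $\sum c_i=1$ and $\sum c_iq_i=0$. The function $\Gamma=\sum c_ig_i$ satisfies

$$\Gamma(\bar u)=k(x),\qquad\nabla\Gamma(\bar u)=0.$$

Only countably many functions $\Gamma$ arise as $x$ varies. Each is a difference of convex functions of at most two variables. After adding dummy variables if necessary, the theorem of Landis proves the first assertion.

For $d=4$, let $\gamma$ be Whitney's function, cut off to have compact support while keeping an interval of critical values. Let $g(u)=C|u|^2$, with $C>0$ so large that $2g-\gamma$ is convex, and put

$$k(u,w)=\max\{w+g(u),\ 2w+2g(u)-\gamma(u)\}.$$

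If $\nabla\gamma(u)=0$ and $w=\gamma(u)-g(u)$, then $k(u,w)=\gamma(u)$ and $\partial k(u,w)=[1,2]\,(\nabla g(u),1)$. So (LI) fails at this point. Dummy variables give the case $d>4$. □

### 3.4. *Applications to Optimization*

**Gauge-like functionals.** Let $k$ be a continuous sublinear functional on a Banach space, and let $k(x)\ne0$. Since $\langle v,x\rangle=k(x)$ on $\partial k(x)$, condition (LI) holds. In particular, for every Banach norm, every $x\ne0$ and every $m$ finite at $\|x\|$,

$$\partial_C(m\circ\|\cdot\|)(x)=\overline{\operatorname{co}}\,\big[\partial_Cm(\|x\|)\ \partial\|\cdot\|(x)\big].$$

For monotone $m$ all four rules hold with no hull.

**Nonconvex combinations of constraints.** Let $S\subseteq\mathbb R^n$ satisfy $S-\mathbb R^n_+\subseteq S$, and let $E=k^{-1}(S)$. This covers the requirement that at least $r$ of the inequalities $k_i\le0$ hold. It also covers chance constraints $\operatorname{Prob}\{k(z)\le\xi\}\ge\pi$, with any distribution of $\xi$. Denote by $N^\bullet$ the normal cone obtained by applying $\partial_\bullet$ to an indicator function.

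**Corollary 3.9.** *Assume* (H) *and* (LI) *at $x\in E$. Then*

$$N_E^\bullet(x)=N_S^\bullet(\bar y)A,\qquad\bullet=D,F,L,C.$$

*If $x$ is a local minimum on $E$ of a Fréchet differentiable functional $\psi$, there is a unique $\lambda\ge0$ with $0\in\psi'(x)+\sum_i\lambda_iA_i$, and it belongs to $N_S^F(\bar y)$.*

*Proof.* The indicator of $S$ is monotone, so Theorem 3.6 applies. At a local minimum $-\psi'(x)\in N_E^F(x)$, and uniqueness is (LI). □

The last assertion is a counterpart, for nonsmooth constraints, of strong stationarity under linear independence in smooth complementarity problems [15].

## 4. Conclusions

Convexity of the outer function is not needed in Romano's theorem once subgradients are taken in the sense of Dini. For regular Lipschitz inner functionals on a Banach space, uniqueness of multipliers is exactly what allows an arbitrary monotone outer function in the Dini and Fréchet rules. It also turns the limiting and Clarke inclusions into equalities. Continuous gauges satisfy this condition wherever they do not vanish, so the gauge-like functionals that motivated the original rule admit an exact calculus with any monotone function in place of a Young function.
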